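# Exact Noise Exponents of Fault Estimation and Fault Tolerant Cruise Control for High-speed Trains with Unsensed Carriages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately actuator faults can be estimated and compensated in a third-order multi-particle train when only some carriages have sensors, with errors at most $\delta$. The model is known, every carriage is powered, the inputs are bounded, and the running resistance is increasing with nonzero curvature. Every motor may suffer an arbitrary additive fault with $s$ bounded derivatives. For $s\ge3$ and every nonempty sensor set, we find the exact order, as $\delta\to0$, of the best worst-case error over all causal probing, estimation and control rules. It is $\delta^{\alpha}$ for the velocities, $\delta^{\alpha s/(s+2)}$ for the faults (given the initial positions), and $\delta^{\beta}$ for ultimate velocity tracking (given a large enough input bound). The exponents are explicit functions of $s$ and of the largest distance from a carriage to its nearest sensor. If some carriage is unsensed, then $\beta<1/2$ although $\alpha\to1$ as $s\to\infty$, and for $s\le2$ none of the three errors tends to zero.

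## 1. Introduction

Cooperative cruise control lets high-speed trains (HSTs) run at short intervals; see the survey by Wu et al. (2023). It must keep working when motors develop faults. Zhang and Chen (2022) studied this problem for a third-order model in which each carriage is a separate particle. They designed a state-fault observer whose errors do not depend on the control input, and combined it with a controller that constrains position and velocity differences. Their scheme needs the fault frequencies and exact position and velocity measurements on every carriage. We ask what the best possible accuracy is without this information.

The first obstacle is the number of sensors. A linear system cannot reveal more arbitrary inputs than it has outputs (Sain and Massey, 1969). The nonlinear theory of unknown inputs is also built on rank conditions (Martinelli, 2022). In networks, one way around the count is to assume that few nodes are faulty (Kahl et al., 2021). Here all carriages may be faulty at once.

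Nonlinearity is known to help. Combes et al. (2016) and Surroop et al. (2020) obtained an additional "virtual" measurement by injecting a fast periodic signal. Kian et al. (2023) recovered space-time sources in semilinear diffusion equations from the boundary responses to an open set of inputs, which is impossible for linear equations. These works are the closest to ours, and the idea of probing a nonlinear term is taken from them. They do not determine the best accuracy attainable in one run against unknown time-varying faults.

With sensors on all carriages, fault estimation amounts to differentiating a noisy signal, whose optimal accuracy is classical (Levant, 2003). Unsensed carriages raise two further difficulties. A lower bound must cover every bounded input, including adaptive ones. Also, probing disturbs the velocities that are being regulated, so the task is one of dual control (Feldbaum, 1960).

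Under Assumption 1 below, the paper makes three contributions.

1. For faults with $s\ge3$ bounded derivatives, the optimal estimation errors are found up to constant factors for every sensor placement on every connected coupling graph. They are attained by a relay of probing tones, in which each tone makes it possible to read a slower tone from more distant carriages.
2. The smoothness threshold is sharp among integers. If $s\le2$ and one carriage is unsensed, the errors stay bounded away from zero even without noise.
3. For a large enough input bound, the optimal ultimate tracking error is found up to constant factors. Its exponent can be strictly smaller than that of estimation, so the two tasks cannot in general be separated.

Section 2 sets up the problem. Sections 3 and 4 treat the observer and the controller. Section 5 evaluates the exponents, and Section 6 states the limitations.

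## 2. Problem Formulation and Preliminaries

### 2.1 Modeling

Consider one train with carriages $1,\dots,M$; several trains are treated in Remark 2. After subtracting the nominal offsets from the positions and dividing forces by masses, the model of Zhang and Chen (2022) has the form

$$
\dot x=v,\qquad \dot v=\tau-Ax-Bv-R(v),\qquad \dot\tau=-r\tau+u+f. \tag{1}
$$

Here $u\in\mathbb R^M$ is the input, $f\in\mathbb R^M$ is the fault, $r$ is a positive diagonal matrix, $R(v)_j=R_j(v_j)$, and

$$
(Ax)_j=\frac1{m_j}\sum_{k\sim j}a_{jk}(x_j-x_k),\qquad (Bv)_j=\frac1{m_j}\sum_{k\sim j}b_{jk}(v_j-v_k).
$$

The relation $k\sim j$ means that a coupler joins the two carriages.

**Assumption 1.** The coupling graph is connected, $m_j>0$, and $a_{jk}=a_{kj}>0$, $b_{jk}=b_{kj}>0$ on its edges. Each $R_j$ is smooth on $\mathbb R$, satisfies $0<\inf R_j'\le\sup R_j'<\infty$, and $R_j''$ has no zero.

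A Davis formula with positive coefficients on a speed range $[0,v_{\max}]$ extends to such a function. For a train the graph is a path, but we do not use this.

A nonempty set $S$ of carriages has sensors, which give

$$
y_i=(x_i,v_i)+n_i,\qquad |n_i(t)|\le\delta,\qquad i\in S .
$$

Let $d_{ik}$ be the graph distance, and put $d=\max_k\min_{i\in S}d_{ik}$.

We write $|\cdot|$ for the maximum norm, $\|w\|$ for the supremum over time, $\|w\|_J$ for the supremum over an interval $J$, and $\|w\|_n=\max_{0\le k\le n}\|w^{(k)}\|$. A *scenario* consists of an initial state with $|(x,v,\tau)(0)|\le K$, a fault with $\|f\|_s\le F$, and measurable sensor errors bounded by $\delta$. The numbers $K,F>0$ and the integer $s\ge1$ are fixed.

### 2.2 Preliminary Manipulation

The constants $c$, $C$ and those in $O(\cdot)$ may depend on the model and on the fixed bounds. They never depend on $\delta$, on the time window, or on the particular input.

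**Lemma 1.** Let $Q(t)$ be diagonal with entries in a fixed compact subset of $(0,\infty)$. If $\dot X=V+\phi_1$ and $\dot V=-AX-(B+Q)V+\phi_2$ for $t\ge t_0$, then

$$
|(AX,V)(t)|\le Ce^{-c(t-t_0)}|(AX,V)(t_0)|+C\|(\phi_1,\phi_2)\|_{[t_0,t]} .
$$

*Proof.* In the mass-weighted inner product, $A$ and $B$ are symmetric and positive semidefinite. Let $X_\perp$ be the projection of $X$ onto the range of $A$. For small $\kappa>0$, the function $W=\langle V,V\rangle+\langle AX,X\rangle+\kappa\langle X_\perp,V\rangle$ is positive definite in $(X_\perp,V)$. Without forcing,

$$
\dot W=-2\langle (B+Q)V,V\rangle+\kappa\big(\langle V_\perp,V\rangle-\langle AX,X\rangle-\langle X_\perp,(B+Q)V\rangle\big)\le -cW .
$$

The forcing adds at most $C\sqrt W\,|(\phi_1,\phi_2)|$. ∎

Writing $R(v)=R(0)+Qv$ shows that a bound on $u$ gives bounds on $\tau,Ax,v,\dot v,\ddot v$ that are uniform over time and scenarios.

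Take two solutions with the same input, and mark the second by a bar. The differences $\xi=\bar x-x$, $e=\bar v-v$ and $g=\bar\tau-\tau$ satisfy

$$
\dot\xi=e,\qquad \dot e=g-A\xi-(B+Q)e,\qquad \dot g+rg=\bar f-f, \tag{2}
$$

where $Q=\operatorname{diag}(q_k)$ and

$$
q_k=\Phi_k(v_k,\bar v_k):=\int_0^1R_k'\big(v_k+\theta(\bar v_k-v_k)\big)\,d\theta .
$$

We study (2) on windows $J=[t_0,t_0+\ell]$ with $\ell\le1$. Let $I$ denote integration from $t_0$. The notation $w\equiv O(\gamma)$ means that $\|w-P\|_J\le C\gamma$ for some polynomial $P$ whose degree is bounded in terms of $M$ and $s$ only. Integration turns $w\equiv O(\gamma)$ into $Iw\equiv O(\ell\gamma)$.

The next lemma quantifies the fact that each coupler adds one integration; compare Rahimian and Preciado (2014).

**Lemma 2.** Let the first two equations of (2) hold on $J$, with $\|g^{(s+1)}\|_J\le G$. Suppose that $q_k=q_k^0+q_k^\sharp$, where $q_k^0$ is a polynomial of bounded degree, $|q_k^\sharp|\le C\mu$, and $\ell^{s+2}\le\mu\le2$. Put $p_{ik}=((-B)^{d_{ik}})_{ik}>0$. Then, for every $i$,

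$$
e_i+\sum_kp_{ik}I^{d_{ik}+1}(q_k^\sharp e_k)\equiv O\Big(G\ell^{s+2}+\mu\sum_k\ell^{d_{ik}+2}\|e_k\|_J\Big), \tag{3}
$$

and consequently

$$
e_i\equiv O\Big(G\ell^{s+2}+\mu\sum_k\ell^{d_{ik}+1}\|e_k\|_J\Big). \tag{4}
$$

*Proof.* Let $\mathcal Tw=-I[(B+Q^0)w]-I^2Aw$. Integrating (2) and expanding $g$ by Taylor's formula gives

$$
e=P+O(G\ell^{s+2})-I(Q^\sharp e)+\mathcal Te
$$

with a polynomial $P$. Substitute this identity into itself until the last term is $\mathcal T^{M+s+3}e$. That term is $O(\mu\ell^{M+1}\|e\|_J)$, which (3) allows because $d_{ik}\le M-1$.

The operator $\mathcal T$ maps polynomials to polynomials, has norm $O(\ell)$, and couples only neighbors. Hence $(\mathcal T^m)_{ik}$ vanishes for $m<d_{ik}$, equals $p_{ik}I^{d_{ik}}+O(\ell^{d_{ik}+1})$ for $m=d_{ik}$, and is $O(\ell^{d_{ik}+1})$ for larger $m$. This gives (3). Finally, $p_{ik}$ is a sum of positive products over the shortest paths from $k$ to $i$. ∎

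Let $\bar n\ge s$ bound the degrees in all uses of $\equiv$ in this paper. Fix a smooth function $\rho$ supported in $(1/2,1)$, with integral one and vanishing moments of orders $1,\dots,\bar n+2$. Let $L_\Lambda$ be convolution with $\Lambda\rho(\Lambda t)$. Let $E^1_\Lambda$ and $E^2_\Lambda$ be convolution with the first and second primitives of the kernel of $1-L_\Lambda$.

These kernels are supported in $[0,1/\Lambda]$, and $E^1_\Lambda,E^2_\Lambda$ annihilate polynomials of degree at most $\bar n$. With $D=d/dt$, and with operator norms taken on bounded functions,

$$
DE^2_\Lambda=E^1_\Lambda,\qquad DE^1_\Lambda=1-L_\Lambda,\qquad \|E^n_\Lambda\|\le C\Lambda^{-n},\qquad \|D^nL_\Lambda\|\le C\Lambda^n .
$$

We also use the Landau–Kolmogorov inequality (DeVore and Lorentz, 1993). On any interval of length at least one, for $0<k<n$,

$$
\|w^{(k)}\|\le C\big(\|w\|+\|w\|^{1-k/n}\|w^{(n)}\|^{k/n}\big). \tag{5}
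$$

### 2.3 Objectives

A *scheme* is any deterministic causal rule that turns the measurements into an input with $|u|\le U$ and into estimates, and that gives a unique closed-loop solution in every scenario. It may use the model and all the bounds, including $\delta$.

Fix $T\ge2$ and a reference $\dot x_0=v_0$ with $\|v_0\|_{s+2}<\infty$. With infima over schemes and suprema over scenarios, define

$$
\mathcal E_v=\inf\sup|\hat v(T)-v(T)|,\qquad
\mathcal E_f=\inf\sup_{x(0)=0}|\hat f(T)-f(T)|,
$$

$$
\mathcal E_c=\inf\sup\ \limsup_{t\to\infty}|v(t)-v_0(t)\mathbf 1| .
$$

**Remark 1.** The initial positions are fixed in $\mathcal E_f$ because of a static ambiguity. For a constant vector $\xi$ vanishing on $S$, replacing $(x,\tau,f)$ by $(x+\xi,\tau+A\xi,f+rA\xi)$ changes no measurement.

For $s\ge3$ and $\iota\in\{0,1\}$, let $\gamma_0=1$ and

$$
\gamma_n=(s+2)\min_{1\le h\le\min(n,s-2)}\ \max\Big\{\frac{\gamma_{n-h}}{s-1-h},\ \frac{\gamma_{n-h}+\iota}{s+1-h}\Big\}. \tag{6}
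$$

Define $\alpha=1/\gamma_d$ for $\iota=0$, and $\beta=1/\gamma_d$ for $\iota=1$. In particular,

$$
\alpha=\max\Big\{\prod_m\frac{s-1-h_m}{s+2}\ :\ 1\le h_m\le s-2,\ \sum_mh_m=d\Big\}.
$$

The sequence $\gamma_n$ is strictly increasing. This is clear if $h=1$ is optimal for $n$. If $h\ge2$ is optimal, then $h-1$ gives a strictly smaller candidate for $\gamma_{n-1}$.

For $0<\varepsilon<1$ and $\Lambda\ge1$, put

$$
\varepsilon_n=\varepsilon^{\gamma_n},\qquad \Omega_n=\varepsilon_n^{-1/(s+2)},\qquad \omega(\Lambda)=\min\{\Lambda^{-2},\varepsilon^{\iota}\}.
$$

The quantity $\omega(\Lambda)$ is the velocity ripple available at frequency $\Lambda$. It is limited by the input bound and, when $\iota=1$, by the tracking accuracy. Note that $\omega$ is nonincreasing and $\Lambda^2\omega(\Lambda)$ is nondecreasing. The recursion gives

$$
\varepsilon_m\,\omega(\Omega_n)\,\Omega_n^{-(n-m)-1}\le\varepsilon_n\qquad(0\le m<n), \tag{7}
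$$

with equality if $h=n-m$ attains the minimum in (6). Indeed, with $\lambda=\gamma_n/(s+2)$, inequality (7) reads

$$
\min\{(s-1-h)\lambda,\ (s+1-h)\lambda-\iota\}\le\gamma_m .
$$

This is automatic for $h\ge s-1$ and follows from (6) otherwise.

## 3. Observer Design

Let $s\ge3$, fix $\iota$, and choose $\varepsilon$ so that $\varepsilon_d=\delta$. Tracing the minimizers in (6) backwards from $d$ gives indices $0=n_0<\dots<n_H=d$. Apply the input

$$
u=u^c+\ddot\pi+r\dot\pi,\qquad
\pi_k(t)=\sum_{m=1}^H\mu_m\cos(k\Omega_{n_m}t),\qquad \mu_m=c_\pi^m\,\omega(\Omega_{n_m}). \tag{8}
$$

The component $u^c$ is left free for control. The constant $c_\pi\le1/(2M^2)$ will be chosen small. Then $\|\pi\|_2\le2M^2c_\pi\le1$ and $\|\pi\|\le\varepsilon^\iota$. For $d=0$ there is no probe.

At time $t$, the observer selects any scenario that reproduces the measurements on $[0,t]$ under the applied input, and reports its velocity and fault. For $\mathcal E_f$ it selects one with $x(0)=0$. This rule, and the use of two indistinguishable scenarios for lower bounds, are standard in optimal recovery (Micchelli and Rivlin, 1977).

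**Theorem 1.** Let Assumption 1 hold and $s\ge3$. For every $U>0$, as $\delta\to0$,

$$
\mathcal E_v\asymp\delta^{\alpha},\qquad \mathcal E_f\asymp\delta^{\alpha s/(s+2)} .
$$

For any fixed $K'$, the observer above with $\iota=0$ and small $c_\pi$ attains both orders uniformly over all $u^c$ with $\|u^c\|_1\le K'$.

The proof uses three lemmas. The first analyzes a single tone. It rests on the principle, familiar from the lemma of Norris (1986), that a smooth term cannot cancel a rough one.

**Lemma 3.** Let $\sigma\in\{1,s\}$. Consider two scenarios with the same input $u^c+\ddot\pi+r\dot\pi$, where $\|u^c\|_\sigma\le K'$ and $\|\pi\|_2\le1$. There is a constant $\eta\in(0,1)$ with the following property. Suppose that $\mu\le\ell\le\eta$ and $\ell^{\sigma+2}\le\eta\mu$, and that on $J$ each $\pi_k-\mu\cos(kt/\ell)$ is within $\eta\mu$ of a quadratic polynomial. Then, for all $i,k$,

$$
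\|e_k\|_J\le C\mu^{-1}\ell^{-d_{ik}-1}\big(\|e_i\|_J+\ell^{s+2}\big). \tag{9}
$$

*Proof.* The constants below do not depend on $\eta$.

(a) We first find the form of $q_k$. The function $\tau-\dot\pi$ solves $(D+r)(\tau-\dot\pi)=u^c+f$, so $\|\tau-\dot\pi\|_{\sigma+1}\le C$. The function $v^\flat=v-\pi$ satisfies

$$
\dot v^\flat=(\tau-\dot\pi)-Ax-Bv-R(v).
$$

Suppose that $v^\flat\equiv O(\ell^n+\ell\mu)$ for some $n\le\sigma+1$. This holds for $n=1$ because $\dot v^\flat$ is bounded. Then $v$ and $Ax$ are $\equiv O(\ell^n+\mu)$. So is $R(v)$: since $v$ varies by $O(\ell)$ on $J$, replacing $R$ by its Taylor polynomial of degree $s+1$ at $v(t_0)$ costs only $O(\ell^{s+2})$. Integration gives $v^\flat\equiv O(\ell^{n+1}+\ell\mu)$.

By induction, $v^\flat\equiv O(\ell^{\sigma+2}+\ell\mu)$, and this error is $O(\eta\mu)$. Thus each of $v_k$ and $\bar v_k$ equals a polynomial plus $\mu\cos(kt/\ell)+O(\eta\mu)$. Insert these expressions into the Taylor polynomial of degree $s+1$ of $\Phi_k$ at $(v_k,\bar v_k)(t_0)$. All arguments are within $O(\ell)$ of that point, so $q_k=q_k^0+q_k^\sharp$ with a polynomial $q_k^0$ and

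$$
q_k^\sharp=\kappa_k\mu\cos(kt/\ell)+O(\eta\mu). \tag{10}
$$

Here $\kappa_k$ is $(\partial_1+\partial_2)\Phi_k$ at the base point. It is an average of $R_k''$ over a bounded range, so $c\le|\kappa_k|\le C$.

(b) By (2), $\|g\|_{s+1}\le C$, so Lemma 2 applies. Fix $i$, and for $\theta\in[0,1]$ put

$$
z_k(\theta)=\ell^{d_{ik}}e_k(t_0+\ell\theta),\qquad Z=\max_k\|z_k\|,\qquad \Delta=\frac{\|e_i\|_J+\ell^{s+2}}{\mu\ell}.
$$

Apply (4) at carriage $k$ and use $d_{il}\le d_{ik}+d_{kl}$. This gives polynomials $P_k$ with

$$
\|z_k-P_k\|\le C(\ell^{s+2}+\mu\ell Z)\le C(\Delta+\eta Z). \tag{11}
$$

Next divide (3) by $\mu\ell$, and insert (10) and (11). With $I$ now acting in $\theta$, and $\varphi_k=kt_0/\ell$,

$$
\sum_kp_{ik}\kappa_kI^{d_{ik}+1}\big[P_k\cos(k\theta+\varphi_k)\big]\equiv O(\Delta+\eta Z). \tag{12}
$$

Consider the linear map that sends polynomials $(P_k^1,P_k^2)_{k=1}^M$ of degree at most $\bar n$ to

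$$
\sum_kI^{d_{ik}+1}\big[P_k^1\cos k\theta+P_k^2\sin k\theta\big],
$$

taken modulo polynomials of degree at most $\bar n$. This map is injective. To see this, differentiate $\bar n+M+1$ times. Exponential polynomials with distinct frequencies are linearly independent, and $D$ is injective on those of nonzero frequency.

The domain is finite-dimensional, so the map is bounded below. Hence (12) gives $\|P_k\|\le C(\Delta+\eta Z)$, uniformly in the phases. By (11), $Z\le C(\Delta+\eta Z)$. Choosing $\eta$ with $C\eta\le1/2$ proves (9). ∎

**Lemma 4.** Use the input (8) with $\|u^c\|_\sigma\le K'$ on $[0,t]$, where $t\ge1$. Take $\sigma=1$ if $\iota=0$, and $\sigma=s$ if $\iota=1$. If $c_\pi$ and then $\delta$ are small enough, any two scenarios with the same measurements on $[0,t]$ satisfy $\|e\|_{[0,t]}\le C\varepsilon$, with $C$ independent of $t$.

*Proof.* We check the hypotheses of Lemma 3 for $\ell=1/\Omega_{n_m}$ and $\mu=\mu_m$, taking $c_\pi\le\eta/4$.

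The faster tones have total amplitude at most $2c_\pi\mu_m\le\eta\mu_m/2$. A slower tone $m'<m$ differs from its quadratic Taylor polynomial by at most

$$
C\mu_{m'}(\Omega_{n_{m'}}/\Omega_{n_m})^3\le C\mu_m\Omega_{n_{m'}}/\Omega_{n_m}=o(\mu_m).
$$

If $\iota=0$, then $\ell^3=o(\mu_m)$. If $\iota=1$, then $\ell^{s+2}=\varepsilon_{n_m}=o(\min\{\ell^2,\varepsilon\})$. Also $\mu_m\le\ell^2$. So (9) holds on every window of length $\ell$ in $[0,t]$, and these windows cover $[0,t]$.

We now show, by descending induction on $m$, that $\|e_k\|\le C\varepsilon_{n_m}$ for all $k$ within distance $d-n_m$ of $S$. For $m=H$ this is the bound $2\delta$ on $S$.

Let $k$ be within distance $d-n_{m-1}$ of $S$, and put $h=n_m-n_{m-1}$. Some $i$ within distance $d-n_m$ of $S$ has $d_{ik}\le h$. By (9) and the equality case of (7),

$$
\|e_k\|\le C\,\omega(\Omega_{n_m})^{-1}\Omega_{n_m}^{h+1}\varepsilon_{n_m}=C\varepsilon_{n_{m-1}} .
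$$

The case $m=0$ is the assertion. ∎

The next lemma shows that no input does better. The hidden fault excites one carriage. At distance $n$ from it, the fault cancels the part of the resulting motion that lies below the frequency $\Omega_n$.

**Lemma 5.** Fix a carriage $j$. There is a constant $c_0\in(0,1)$ such that the following holds for all small $\varepsilon$. Let $(x,v,\tau)$ be the fault-free solution from the zero state under any input with $|u|\le U$, and let $t_1\ge1$. If $\iota=1$, assume also that $|v-v_0\mathbf 1|\le\varepsilon$ on $[t_1-1,\infty)$.

Then there is a solution with the same input and initial state, and with a fault satisfying $\|\bar f\|_s\le F$, for which

$$
\|\xi_k\|+\|e_k\|\le\varepsilon_{d_{jk}}\quad\text{for all }k. \tag{13}
$$

At the times $t_1+2\pi l/\Omega_0$, $l=1,2,\dots$, it satisfies

$$
|e_j|\ge c_0\varepsilon/2,\qquad |\bar f_j|\ge c_0\varepsilon^{s/(s+2)}/2. \tag{14}
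$$

*Proof.* The constants $C$ below do not depend on $c_0$.

(a) *Construction.* Let $\psi$ be smooth, with $\psi(\theta)=0$ for $\theta\le0$ and $\psi(\theta)=\sin\theta$ for $\theta\ge1$. Put

$$
\xi_j^\circ=c_0\varepsilon\Omega_0^{-1}\psi(\Omega_0(t-t_1)),\qquad \xi_k^\circ=0\quad(k\ne j).
$$

Let $Y=A\xi+Be+R(v+e)-R(v)$. With $n=d_{jk}$, consider

$$
\xi_k=\xi_k^\circ-E^2_{\Omega_n}Y_k,\qquad e_k=\dot\xi_k^\circ-E^1_{\Omega_n}Y_k. \tag{15}
$$

For small $\varepsilon$, the right side is a contraction on bounded continuous pairs $(\xi,e)$ that vanish for $t\le t_1$. Its fixed point has norm at most $Cc_0\varepsilon$ and satisfies

$$
\dot\xi=e,\qquad \dot e=g-Y,\qquad g_k:=\ddot\xi_k^\circ+L_{\Omega_n}Y_k .
$$

Hence $(x+\xi,v+e,\tau+g)$ solves (1) with the fault $\bar f=\dot g+rg$.

These formulas show successively that $g$, $\dot e$ and $\dot Y$ are $O(c_0\varepsilon\Omega_0)$, and that $\ddot e=O(c_0\varepsilon\Omega_0^2)$. They also give

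$$
e_j=\dot\xi_j^\circ+O(c_0\varepsilon/\Omega_0),\qquad \bar f_j=D^3\xi_j^\circ+O(c_0\varepsilon\Omega_0),
$$

which proves (14). It remains to bound the finite quantities

$$
G=c_0+\|g^{(s+1)}\|,\qquad X_n=\max_{d_{jk}=n}\frac{\|\xi_k\|+\|e_k\|}{\varepsilon_n},\qquad X=\max_nX_n .
$$

(b) *A bound at every scale.* The functions $\ddot q_k$ are bounded. If $\iota=1$, then also $q_k=R_k'(v_0)+O(\varepsilon)$ for $t\ge t_1-1$. So $q_k\equiv O(\omega(\Lambda)+\Lambda^{-s-2})$ on every window of length $1/\Lambda\le1$ that meets $(t_1,\infty)$.

Apply (4) at $k$ and at its neighbors, and use $Y=A\xi+(B+Q)e$. The terms $\Lambda^{-s-2}\|e\|$ are absorbed by $G\Lambda^{-s-2}$. We obtain

$$
Y_k\equiv O\Big(G\Lambda^{-s-2}+\omega(\Lambda)\sum_l\Lambda^{-d_{kl}}\|e_l\|\Big). \tag{16}
$$

On earlier windows $Y=0$, so (16) holds there too.

(c) *The motion.* For $n=d_{jk}\ge1$, equations (15) and (16) give

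$$
\|\xi_k\|+\|e_k\|\le CG\varepsilon_n\Omega_n^{-1}+C\sum_l\omega(\Omega_n)\Omega_n^{-d_{kl}-1}\|e_l\|. \tag{17}
$$

Let $m=d_{jl}$. If $m<n$, then $d_{kl}\ge n-m$, and (7) bounds the $l$-th summand by $\varepsilon_nX_m$. If $m\ge n$, the summand is at most $\varepsilon_nX/\Omega_n$. Therefore

$$
X_n\le C\max_{m<n}X_m+C(G+X)/\Omega_0 .
$$

Since $X_0\le Cc_0$, induction over the finitely many $n$ yields

$$
X\le Cc_0+C(G+X)/\Omega_0. \tag{18}
$$

(d) *The fault.* We sum over dyadic scales, as in Marchaud's inequality (DeVore and Lorentz, 1993). For a constant $\Lambda_0\ge1$ and $n=d_{jk}$, write

$$
L_{\Omega_n}=L_{\Lambda_*}+\sum_\Lambda(L_{2\Lambda}-L_\Lambda),
$$

where $\Lambda_*\in[\Lambda_0,2\Lambda_0)$ and $\Lambda=\Lambda_*,2\Lambda_*,\dots,\Omega_n/2$. Each operator $D^{s+1}(L_{2\Lambda}-L_\Lambda)$ has norm $O(\Lambda^{s+1})$, acts on a window of length $1/\Lambda$, and annihilates the polynomials in (16). Since $\varepsilon\Omega_0^{s+2}=1$,

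$$
\|g_k^{(s+1)}\|\le Cc_0+C\Lambda_0^{s+1}c_0\varepsilon+\frac{CG}{\Lambda_0}+C\sum_l\sum_\Lambda\Lambda^{s+1-d_{kl}}\omega(\Lambda)\|e_l\|,
$$

with $C$ independent of $\Lambda_0$.

If $d_{kl}\le s-2$, the terms of the inner sum at least double at each step. That sum is then at most $C\varepsilon_n^{-1}\omega(\Omega_n)\Omega_n^{-d_{kl}-1}\|e_l\|\le CX$, by the bounds following (17). If $d_{kl}\ge s-1$, it has $O(\log(1/\varepsilon))$ terms, each at most $\varepsilon X$.

Taking $\Lambda_0$ large and then $\varepsilon$ small gives $G\le C(c_0+X)$. Together with (18), this gives $G+X\le Cc_0$. By (5), $\|g\|_{s+1}\le Cc_0$. A small $c_0$ now ensures $\|\bar f\|_s\le F$ and (13). ∎

*Proof of Theorem 1.* Take $\iota=0$, so that $\varepsilon=\delta^\alpha$. For small $c_\pi$ the probe respects the bound $U$, and Lemma 4 gives the upper bound on the velocity error.

If $\xi(0)=0$, then $\|\xi\|_{[0,T]}\le C\varepsilon$. By (2), the primitive $w=\int_0^tg$ is $O(\varepsilon)$ on $[0,T]$, while $w^{(s+2)}$ is bounded. Inequality (5) gives $|\bar f-f|=|\ddot w+r\dot w|\le C\varepsilon^{s/(s+2)}$.

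For the lower bounds, run any scheme from the zero state without faults or noise. Apply Lemma 5 to the resulting input, with $j$ at distance $d$ from $S$ and $t_1=T-2\pi/\Omega_0$. By (13), sensor errors of size at most $\varepsilon_d=\delta$ make the second solution produce the same measurements. The scheme therefore applies the same input and reports the same estimates in both scenarios. Each of its estimates is wrong, in one of the two scenarios, by at least half the corresponding amount in (14). ∎

**Theorem 2.** Let Assumption 1 hold, except possibly for the condition on $R''$, and let some carriage $j$ be unsensed. If $s\le2$, or if $R_j$ is affine, then for every $U>0$ the errors $\mathcal E_v,\mathcal E_f,\mathcal E_c$ are bounded below by a positive constant, even for $\delta=0$.

*Proof.* Start from the fault-free, noise-free run of any scheme. Repeat part (a) of Lemma 5 with a fixed large $\Omega_0$ and a fixed small amplitude $a$ in place of $c_0\varepsilon$. This time set $\xi_k=e_k=0$ for $k\ne j$, solve only the $j$-th equations of (15), and define $g=\dot e+Y$. No measurement changes.

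The function $g_j$ is smooth, and each of its derivatives is $O(a)$. For $k\ne j$, we have $g_k=A_{kj}\xi_j+B_{kj}e_j$.

Since $\ddot v$ is bounded, differentiating $\dot e_j=g_j-Y_j$ twice gives $\|e_j\|_3=O(a)$, and hence $\|\bar f\|_2=O(a)$. If $R_j$ is affine, then $Y_j$ does not involve $v$, and the same argument bounds every derivative. In both cases $\|\bar f\|_s\le F$ for small $a$.

As in (14), $|e_j|$ and $|\bar f_j|$ exceed a positive constant at time $T$ and at arbitrarily late times. This proves all three bounds. ∎

## 4. Controller Design

Use the probe (8) with $\iota=1$, so that $\varepsilon=\delta^\beta$. Update the observer at the times $1,1+\varepsilon,1+2\varepsilon,\dots$, and hold $\hat v$ in between. For constants $C_1,C_2\ge1$ to be fixed below, let

$$
\bar\varepsilon=C_2\varepsilon,\qquad \bar\Omega=\bar\varepsilon^{-1/(s+2)},\qquad L=L_{\bar\Omega},\qquad \hat x(t)=\int_1^t\hat v .
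$$

The control component is $u^c=\dot\tau^c+r\tau^c$, with $\tau^c=0$ for $t\le2$. For $t\ge2$, the force caused by the faults is estimated by

$$
\hat g=DL\hat v+L\big(A\hat x+B\hat v+R(\hat v)-\tau^c-\dot\pi\big),
$$

$$
\tilde g=\hat g-A\zeta,\qquad \dot\zeta=\bar\varepsilon\,\tilde g,\qquad \zeta(2)=0 .
$$

The slow state $\zeta$ prevents the drift of $\hat x$ from loading the couplers.

Fix $i\in S$, and let $y_i^x$ be its position reading. Let $\rho_+$ be a smooth probability density supported in $(1/2,1)$, and let $\operatorname{sat}$ denote clipping to $[-1,1]$. Let $\chi$ be a smooth step from $0$ at $t=2$ to $1$ at $t=3$. The controller is

$$
v^*(t)=v_0(t)-C_1\bar\varepsilon\int\rho_+(\theta)\operatorname{sat}\big((y_i^x-x_0)(t-\theta)\big)\,d\theta ,
$$

$$
\tau^c=\chi\,\big(\dot v^*\mathbf 1+R(v^*\mathbf 1)-\tilde g\big). \tag{19}
$$

All its filters have a positive delay, so the closed loop is well posed.

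**Theorem 3.** Let Assumption 1 hold and $s\ge3$. There is $U_0$ such that, for every $U\ge U_0$, as $\delta\to0$,

$$
\mathcal E_c\asymp\delta^{\beta}.
$$

The lower bound holds for every $U>0$. The controller (19) attains the upper bound. It also keeps $|x-x_0\mathbf 1|$ and $|v-v_0\mathbf 1|$ below a constant $C_0$ for all $t\ge0$, uniformly over scenarios and small $\delta$.

*Proof.* (a) *Lower bound.* Take any scheme and its fault-free, noise-free run from the zero state. If its ultimate error is at least $c_0\varepsilon/4$, we are done. Otherwise, Lemma 5 applies with $\iota=1$, a large $t_1$, and $j$ at distance $d$ from $S$. The second scenario gives the same measurements and input. By (14), its ultimate error is at least $c_0\varepsilon/4$.

(b) *Bounds on the control.* Now let $g=\tau-\tau^c-\dot\pi$. It solves $\dot g=-rg+f$, so $\|g\|_{s+1}\le C$. Assume for the moment that $\nu=\hat v-v$ satisfies $|\nu|\le\bar\varepsilon$ for $t\ge1$. By (1),

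$$
\hat g=Lg+AL(\hat x-x)+DL\nu+L\nu_1,\qquad \nu_1=B\nu+R(\hat v)-R(v)=O(\bar\varepsilon).
$$

Since $D(\hat x-x)=\nu$ and $\bar\varepsilon\bar\Omega^{s+2}=1$, the derivatives of $\hat g$ of orders $1,\dots,s+1$ are bounded.

Put $w=L(\hat x-x)-\zeta$. Then $\tilde g=Aw+O(1)$ and

$$
\dot w=L\nu-\bar\varepsilon\tilde g=-\bar\varepsilon Aw+O(\bar\varepsilon).
$$

The matrix $A$ is positive definite on its range, and $Aw(2)$ is bounded. Hence $Aw$ and $\tilde g$ are bounded, and $\dot w=O(\bar\varepsilon)$. The equation $D\tilde g=D\hat g-\bar\varepsilon A\tilde g$ now gives $\|\tilde g\|_{s+1}\le C$.

Once $C_1\bar\varepsilon\le1$, we also have $\|v^*\|_{s+2}\le C$. Therefore $\|u^c\|_s\le K'$, with $K'$ independent of $\bar\varepsilon$, $C_1$, $C_2$ and $c_\pi$. This fixes $U_0$.

(c) *Validity of the estimate.* Choose $c_\pi$ as in Lemma 4 for this $K'$. Suppose that $|\nu|\le\bar\varepsilon$ before an update time $t$. For small $\delta$, the filter delay $1/(2\bar\Omega)$ exceeds $\varepsilon$, so (b) bounds $u^c$ up to time $t+\varepsilon$.

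Lemma 4 gives $|\nu(t)|\le C\varepsilon$. Since $\dot v$ is bounded, $|\nu|\le C_2\varepsilon$ on $[t,t+\varepsilon)$ for a suitable fixed $C_2$. By induction over the update times, the assumption in (b) always holds.

(d) *Tracking.* Let $b=L\nu-E^1_{\bar\Omega}g$. Taylor's formula for $g$ gives $b=O(\bar\varepsilon)$, and

$$
\tilde g-g=Aw+\dot b+L\nu_1 .
$$

For $t\ge3$, define

$$
X=x-\mathbf 1\int_3^tv^*+w,\qquad V=v-v^*\mathbf 1-\pi+b .
$$

Use (1), (19), $A\mathbf 1=B\mathbf 1=0$ and $|\pi|\le\bar\varepsilon$. The pair $(X,V)$ solves the system of Lemma 1 with forcing $O(\bar\varepsilon)$, where $Q$ contains the slopes of $R$ between $v^*\mathbf 1$ and $v$. Hence

$$
|v-v^*\mathbf 1|\le Ce^{-ct}+C_3\bar\varepsilon,
$$

with $C_3$ independent of $C_1$. Choose $C_1=\max\{1,C_3\}$. Since $|v^*-v_0|\le C_1\bar\varepsilon$, the ultimate error is $O(\delta^\beta)$.

Finally, $z=x_i-x_0$ has a bounded derivative. Whenever $|z|$ exceeds a suitable constant, the integral in $v^*$ therefore equals $\operatorname{sign}z$, and then $D|z|\le Ce^{-ct}$. Thus $z$ is uniformly bounded. Since $Ax$ is bounded and the graph is connected, so is $x-x_0\mathbf 1$. ∎

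**Remark 2.** Let $N$ trains of one type each receive a shifted copy of the reference and apply (19). Their gap errors and relative velocities never exceed $2C_0$, whatever $N$ is. The position and velocity constraints of Zhang and Chen (2022) therefore hold whenever their margins exceed $2C_0$. All velocity differences are ultimately $O(\delta^\beta)$.

**Remark 3.** For $d=0$, we have $\alpha=\beta=1$, so tracking is as accurate as estimation. For $d\ge1$, recursion (6) with $\iota=1$ gives $\gamma_d\ge2(s+2)/s$, so $\beta<1/2$. Taking $h=d$ shows that $\alpha\to1$ and $\beta\to1/2$ as $s\to\infty$. For very smooth faults, one missing sensor thus has little effect on the estimation exponent but halves the tracking exponent.

## 5. Numerical Values

Table 1 is computed from (6); no simulation is involved.

**Table 1.** The pairs $(\alpha,\beta)$.

| | $d=1$ | $d=3$ | $d=7$ |
|---|---|---|---|
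| $s=3$ | $(1/5,\ 1/5)$ | $(5^{-3},\ 5^{-3})$ | $(5^{-7},\ 5^{-7})$ |
| $s=4$ | $(1/3,\ 1/3)$ | $(1/18,\ 1/18)$ | $(1/648,\ 1/648)$ |
| $s=10$ | $(2/3,\ 5/12)$ | $(1/2,\ 1/3)$ | $(5/24,\ 1/6)$ |

A three-carriage train with sensors on its middle carriage has $d=1$. In that case

$$
\alpha=\frac{s-2}{s+2},\qquad \beta=\min\Big\{\frac{s-2}{s+2},\ \frac{s}{2(s+2)}\Big\},
$$

and the exponents differ exactly when $s\ge5$.

An eight-carriage train with sensors only at its head has $d=7$. For $s=10$, a single hop in the formula for $\alpha$ gives $1/6$. A relay with hops of lengths three and four gives the optimum $5/24$.

Both exponents decrease strictly with $d$. With $n$ sensed carriages in a train of length $M$, the best exponents are therefore obtained by even spacing, which gives $d=\lceil(M-n)/(2n)\rceil$.

## 6. Conclusion

For a known, fully powered train with curved running resistance and faults with at least three bounded derivatives, we have determined the optimal orders of the estimation and tracking errors for every sensor placement. Their exponents depend only on the fault smoothness and on the largest distance to a sensor. With two or fewer derivatives, the errors cannot vanish unless every carriage is sensed.

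These results are asymptotic in $\delta$. The constants depend on the train and deteriorate when curvature or coupler damping is weak, so they do not show that present sensors are accurate enough for a real HST. The observer solves a feasibility problem for which no efficient algorithm is claimed. Faults with jumps are not covered, and the lower bounds need not hold when the fault frequencies are known.
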